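# Low-SNR Sensitivity of Distribution Matching for Dependent and Unbounded Image Components

Claude

*Autonomous unpublished manuscript*

## Abstract

An imaging operator can be learned from unpaired data by comparing distributions of measurements or of restored images. Ryckeboer, Meanti and Mairal (2026) analyzed both criteria for one bounded scalar component of signal-to-noise ratio $\rho\to0$. They found sensitivities of order $\rho^2$ for the measurement loss, $\rho$ for the reconstruction risk, and $\sqrt\rho$ for the clean-side loss. We extend their theorem to signals of any dimension, in which weak components depend arbitrarily on well-observed ones, and to matrix-valued operator errors, assuming a fourth moment. The gap between measurement and reconstruction sensitivity occurs if and only if the weak components have zero conditional mean given the others. The $\sqrt\rho$ term of the clean-side loss is given by a seminorm of the candidate operator that does not involve the true weak operator, and we determine when it vanishes. In the scalar case, we replace boundedness by the tail condition $\mathbb P(|X|>t)=o(t^{-4}\sqrt{\log t})$, in which $o$ cannot be replaced by $O$.

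## 1 Introduction

Restoring an image from a noisy linear measurement requires a model of the forward operator. Without paired data, this operator can be fitted so that synthetic and real measurements have the same distribution (Meanti et al., 2025). Ryckeboer et al. (2026) add a second loss, which compares restored measurements with clean images.

Their main theorem explains this addition through the channel $Y=\sqrt\rho X+N$, where $X$ is bounded, centered and of unit variance. Let $F_\rho$, $\mathcal R_\rho$ and $G_\rho$ be the measurement loss, the reconstruction risk and the clean-side loss, as functions of a relative error on $\rho$. They prove that

$$F_\rho''(0)\sim\frac{\rho^2}{2},\qquad \mathcal R_\rho''(0)\sim\frac\rho2,\qquad G_\rho'(0)\sim-\kappa_X\sqrt\rho,\qquad G_\rho''(0)\sim\frac{\kappa_X}{2}\sqrt\rho, \tag{1}$$

with $O(\rho)$ remainders in the last two relations. Here $\kappa_X$ is the largest correlation between $X$ and a standard Gaussian variable over all couplings.

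In an image, an attenuated frequency is observed together with well-transmitted ones, and these carry information about it. The scalar result does not tell which of the orders in (1) survive this dependence, nor what happens for errors of phase.

**Our approach.** We split the operator into a fixed block and a block of size $\sqrt\rho$, and expand the posterior around the one given by the fixed block. At $\rho=0$, restorations lie on a submanifold of the signal space. The clean-side loss is then governed by the way optimal transport spreads mass away from this submanifold.

**Contributions.**

- We expand the three losses for dependent components and matrix-valued errors, with exact constants (Theorem 1).
- We give necessary and sufficient conditions for the leading coefficients to vanish (Proposition 1). The orders $\rho^2$ and $\sqrt\rho$ can both fail, even for bounded uncorrelated components.
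- We prove (1) under a sharp tail condition, and recover the $O(\rho)$ remainders under a fourth moment (Theorem 2).

## 2 Related Work

**Low-SNR expansions.** The closest result is Theorem 1 of Ryckeboer et al. (2026), whose three losses we keep. Expansions of mutual information and of the minimum mean-square error are classical (Prelov & Verdú, 2004; Guo et al., 2011). Katsevich & Bandeira (2023) and Balanov et al. (2026) expand the likelihood and the Fisher information of Gaussian latent-variable models in successive moments, when the whole signal is weak. Our leading measurement-side terms are conditional analogues of their first two terms.

**Mismatched estimation.** Fozunbal (2010) bounds the excess risk due to a wrong scalar gain by a weighted Fisher information. Jiang & Zhang (2009) and Chen & Wu (2026) bound the excess risk due to a wrong prior in terms of a Hellinger distance. These inequalities do not identify the low-SNR constants studied here. From the first two papers we borrow the control of posterior moments by the logarithm of the marginal density. We also use an identity of Verdú (2010).

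**Transport from singular measures.** Gigli (2011) computes directional derivatives of $W_2^2$. Lott (2017) and Aussedat (2025) show that optimal plans leaving a submanifold split mass in normal directions. We apply these ideas to the law of the posterior mean and prove the versions that we need.

## 3 Method

**Problem setting and formulation.** Let $X\in\mathbb R^d$ have law $P_X$ and a positive definite covariance. For some $1\le k\le d$, we observe

$$S=AX+N_0\in\mathbb R^{d-k},\qquad Y=\sqrt\rho\,BX+N\in\mathbb R^k,$$

where $N_0$ and $N$ are standard Gaussian and $X,N_0,N$ are independent. For a blur, $A$ acts on the transmitted frequencies and $\sqrt\rho B$ on the attenuated ones. If $k=d$, then $A$ and $S$ are absent.

Call $H\in\mathbb R^{k\times d}$ *admissible* if the square matrix $\binom AH$ is invertible. We assume that $B$ is admissible. For any $H$, let $\langle\cdot\rangle_H$ denote expectation under the posterior proportional to

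$$\exp\big(-\tfrac12|s-Ax|^2-\tfrac12|y-Hx|^2\big)\,P_X(dx),$$

and let $m_H(s,y)=\langle x\rangle_H$. Throughout, $|\cdot|$ is the Euclidean or Frobenius norm and $\|\cdot\|_q$ is the $L^q$ norm.

**The three losses.** A candidate operator replaces $B$ by $H$. We evaluate it through

$$\begin{aligned}
F_\rho(H)&=\operatorname{KL}\big(\operatorname{Law}(S,Y)\,\big\|\,\operatorname{Law}(S,\sqrt\rho HX+N)\big),\\
\mathcal R_\rho(H)&=\mathbb E\,|X-m_{\sqrt\rho H}(S,Y)|^2,\\
G_\rho(H)&=W_2^2\big(\operatorname{Law}(m_{\sqrt\rho H}(S,Y)),P_X\big).
\end{aligned}$$

Primes denote derivatives in $\delta$ along $H=\sqrt{1+\delta}\,B$. Second derivatives are understood through the expansion $f(\delta)=f(0)+f'(0)\delta+\frac12f''(0)\delta^2+o(\delta^2)$, whose existence is part of our claims. The setting of (1) is $d=k=1$ and $B=1$.

## 4 Theory

**Setup: conditioning on the transmitted components.** Define

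$$M=\mathbb E[X\mid S],\qquad \Sigma=\operatorname{Cov}(X\mid S),\qquad \mu=BM,\qquad V=B\Sigma B^\top .$$

Consider all couplings of $(S,N)$ with a variable $X'\sim P_X$ under which the pair $(M,X')$ is $W_2$-optimal. Maximizing over them, set

$$\kappa(H)=\max\ \mathbb E\big[X'\cdot\Sigma H^\top N\big].$$

**Theorem 1 (Sensitivity of dependent weak components).** *Assume that $\mathbb E|X|^4<\infty$, and let $H$ be admissible. As $\rho\to0$,*

$$F_\rho(H)=\frac\rho2\,\mathbb E|(H-B)M|^2+o(\rho), \tag{2}$$

$$\mathcal R_\rho(H)-\mathcal R_\rho(B)=\rho\,\mathbb E|(H-B)\Sigma|^2+o(\rho), \tag{3}$$

$$G_\rho(H)=W_2^2(\operatorname{Law}(M),P_X)-2\sqrt\rho\,\kappa(H)+o(\sqrt\rho). \tag{4}$$

*If $(H-B)M=0$ almost surely, then*

$$F_\rho(H)=\frac{\rho^2}4\,\mathbb E|H\Sigma H^\top-B\Sigma B^\top|^2+o(\rho^2). \tag{5}$$

*The derivatives with respect to the relative gain error satisfy*

$$F_\rho''(0)=\frac\rho4\,\mathbb E|\mu|^2+\frac{\rho^2}4\,\mathbb E\big[2|V|^2-\mu^\top V\mu\big]+o(\rho^2), \tag{6}$$

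$$\mathcal R_\rho''(0)=\frac\rho2\,\mathbb E|B\Sigma|^2+o(\rho),\qquad G_\rho'(0)=-\kappa(B)\sqrt\rho+o(\sqrt\rho). \tag{7}$$

Since $\Sigma$ is positive definite, the coefficient in (3) is positive whenever $H\neq B$. The next result treats the coefficients in (2) and (4).

**Proposition 1 (Vanishing of the leading terms).** *Assume that $\mathbb E|X|^4<\infty$.*

*(a) For any $H$, we have $HM=0$ almost surely if and only if $\mathbb E[HX\mid AX]=0$.*

*(b) The function $\kappa$ is a seminorm, and $\kappa(OH)=\kappa(H)$ for orthogonal $O$. It vanishes when all rows of $H$ lie in the row space of $A$. If $P_X$ has a density, it has no other zeros.*

*(c) For arbitrary $P_X$ and admissible $H$, we have $\kappa(H)=0$ if and only if every optimal plan from $\operatorname{Law}(M)$ to $P_X$ is induced by a map.*

In the scalar model, the fourth moment can be weakened slightly, and we can say how far.

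**Theorem 2 (Sharp tail condition).** *Let $d=k=1$, $B=1$, $\mathbb EX=0$ and $\mathbb EX^2=1$. The four relations (1) hold whenever*

$$\mathbb P(|X|>t)=o\big(t^{-4}\sqrt{\log t}\big)\qquad(t\to\infty). \tag{8}$$

*If $\mathbb EX^4<\infty$, the last two hold with $O(\rho)$ remainders. On the other hand, there is a symmetric law of unit variance with $\mathbb P(|X|>t)=O(t^{-4}\sqrt{\log t})$ and $\limsup_{\rho\to0}\mathcal R_\rho''(0)/\rho>1/2$.*

In particular, no moment of order below four suffices for Theorem 1. All proofs are in Appendix A.

**Interpretation.** By (6), (7) and Proposition 1(a), the ratio $\mathcal R_\rho''(0)/F_\rho''(0)$ is of order $1/\rho$ when $\mathbb E[BX\mid AX]=0$, and has a finite positive limit otherwise. Thus, once the transmitted components help to predict the weak ones, even nonlinearly, measurement matching is as sensitive in order as reconstruction. One nonzero bispectrum coefficient linking two transmitted frequencies to an attenuated one is enough.

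Ryckeboer et al. interpret the clean-side loss as a prior on the operator. Equation (4) identifies this prior as $-2\sqrt\rho\,\kappa(H)$, where $\kappa$ depends on $A$ and $P_X$ but not on $B$. When $P_X$ has a density, it rewards larger gains. It takes the same value at $B$ and $OB$, so it does not detect phase errors, although these cost order $\rho$ in reconstruction.

**From KL to the integrated objective.** The practical measurement loss is $\int_0^1w(t)\operatorname{KL}(P^{(t)}\|Q^{(t)})\,dt$, where $w(t)=(1-t)/t^2$ and $P^{(t)}$ is the law of $tZ+(1-t)Z_0$, for $Z\sim P$ and an independent standard Gaussian $Z_0$. As Ryckeboer et al. observe, this smoothing amounts to multiplying the operator by $\sqrt{c_t}$, with $c_t=t^2/(t^2+(1-t)^2)$.

By convexity, the divergence at time $t$ is at most $\frac12c_t\rho\,\mathbb E|(H-B)X|^2$, and $w(t)c_t$ is bounded. By (2) and dominated convergence, the integrated loss equals

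$$\frac\rho2\int_0^1w(t)c_t\,\mathbb E\big|(H-B)\,\mathbb E[X\mid\sqrt{c_t}AX+N_0]\big|^2dt+o(\rho).$$

It is therefore of order $\rho$ exactly when $\mathbb E[(H-B)X\mid AX]\ne0$.

## 5 Examples

In both examples, $d=2$, $A=(1,0)$ and $B=(0,1)$.

**Correlated Gaussian components.** Let $X$ be centered Gaussian with unit variances and correlation $c\in(-1,1)$. Then $M=(1,c)S/2$ and $B\Sigma=(c/2,\,1-c^2/2)$. An optimal coupling fixes $(1,c)\cdot X'$ as an increasing function of $S$ and leaves the remaining Gaussian coordinate free to be aligned with $N$. This gives

$$F_\rho''(0)=\frac{c^2}8\rho+O(\rho^2),\qquad \kappa(B)=\frac{(1-c^2)^{3/2}}{\sqrt{1+3c^2}}.$$

**Bounded uncorrelated components.** Let $X$ be uniform on $(-1,1)$, $(0,-2)$ and $(1,1)$. Its coordinates are centered and uncorrelated, but the second is a function of the first. Hence $F_\rho''(0)\asymp\rho$.

An optimal plan towards three points can split mass only along three lines. The curve $s\mapsto M(s)$ meets any line finitely often, because the intersections are zeros of a nontrivial combination of $e^{-s},1,e^s$. Proposition 1(c) gives $G_\rho'(0)=o(\sqrt\rho)$. Both orders differ from those in (1).

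## 6 Concluding Remarks

The order $\rho$ of the reconstruction cost holds under any dependence, whereas the orders of the two matching losses are decided by the conditions of Proposition 1. Our analysis keeps the dimension fixed, treats $A$ as known and requires an invertible operator. For $d>1$, we obtain the slope and the limiting profile of $G_\rho$, but do not claim a second derivative. We also retain the posterior mean and $W_2$ on the clean side, so the integrated loss with a plug-and-play restorer remains to be analyzed.

## A Technical details for Section 4

Write $b=\sqrt\rho$, $Y_t^H=tHX+N$ and $Y_t=Y_t^B$, so that $Y=Y_b$. Let $\mathbb E_t$ and $\operatorname{Cov}_t$ be conditional on $(S,Y_t)$, and let $\varphi$ be the standard Gaussian density. We set

$$\hat X=\mathbb E_bX,\quad \xi=BX\cdot N,\quad D_t=\operatorname{Cov}_t(X,\xi),\quad D_t^{(2)}=\operatorname{Cov}_t\big(X,(\xi-\mathbb E_t\xi)^2-|BX|^2\big).$$

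Constants in $\lesssim$ may depend on $P_X,A,B,H$. They depend on $b$ only in Section A.1.

### A.1 Fisher information and differentiability at fixed SNR

**Lemma 1.** *Suppose that $\mathbb E|X|^p<\infty$ for some $p>3$, and fix $b>0$. At $\beta=b$, the map $\beta\mapsto m_{\beta B}(S,Y_b)$ has derivative $D_b$ in $L^2$, and a second-order expansion in $L^{3/2}$ with second derivative $D_b^{(2)}$. Moreover,*

$$F_\rho''(0)=\frac\rho4\|\mathbb E_b\xi\|_2^2,\qquad \mathcal R_\rho''(0)=\frac\rho2\|D_b\|_2^2. \tag{9}$$

*Proof.* Let $\beta\in[b/2,2b]$, $K_\beta=\binom A{\beta B}$, $z=(s,y)$, $\zeta=1+|z|$ and $n=z-K_\beta x$. Abbreviate $m_{\beta B}$ by $m_\beta$, and put

$$\ell_\beta(z)=-\log\int e^{-|n|^2/2}P_X(dx)\ge0,\qquad \Lambda_\beta=\sqrt{1+\ell_\beta}.$$

Jensen's inequality gives $\Lambda_\beta\lesssim\zeta$. Under the posterior, $\langle e^{|n|^2/2}\rangle=e^{\ell_\beta}$ and $x=K_\beta^{-1}(z-n)$. Hence, for every fixed $j\ge1$,

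$$\langle|n|^j\rangle+\langle|x-m_\beta|^j\rangle\lesssim\Lambda_\beta^j,\qquad \langle|x|^j\rangle\lesssim\zeta^j. \tag{10}$$

With $a=Bx\cdot(y-\beta Bx)$, differentiation in $\beta$ gives

$$\dot\ell=-\langle a\rangle,\quad \ddot\ell=\langle|Bx|^2\rangle-\operatorname{Var}(a),\quad \dot m=\operatorname{Cov}(x,a),\quad \ddot m=\operatorname{Cov}\big(x,(a-\langle a\rangle)^2-|Bx|^2\big).$$

By (10), $|\partial_\beta^j\ell|\lesssim\zeta^j\Lambda_\beta^j$ and $|\partial_\beta^jm|\lesssim\zeta^j\Lambda_\beta^{j+1}$ for $j=1,2$. In particular, $|\dot\Lambda_\beta|\lesssim\zeta$. With $h=\beta-b$, we claim that

$$|\ell_\beta-\ell_b-h\dot\ell_b|\lesssim h^2\zeta^2\Lambda_b^2,\quad |m_\beta-m_b|\lesssim|h|\zeta\Lambda_b^2,\quad |m_\beta-m_b-h\dot m_b|\lesssim h^2\zeta^2\Lambda_b^3. \tag{11}$$

If $|h|\zeta\le1$, then $\Lambda\lesssim\Lambda_b$ between $b$ and $\beta$, and Taylor's formula applies. If $|h|\zeta>1$, then $\Lambda_\beta\lesssim|h|\zeta\Lambda_b$. The identity $m_\beta=K_\beta^{-1}(z-\langle n\rangle)$ gives $|m_\beta-m_b|\lesssim|h|\zeta\Lambda_b$, and (11) follows from the triangle inequality.

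The density of $Z=(S,Y_b)$ is $(2\pi)^{-d/2}e^{-\ell_b}$, so $\mathbb P(\ell_b(Z)>u)\lesssim R^{-2}+R^de^{-u}$ for all $R>0$. Taking $R=e^{u/(d+2)}$ shows that $\Lambda_b(Z)$ has all moments. Since $|Z|\in L^p$, (11) and dominated convergence give the stated expansions of $m_\beta(Z)$, and a second-order expansion of $\ell_\beta(Z)$ in $L^1$.

Now $F_\rho=\mathbb E[\ell_\beta(Z)-\ell_b(Z)]$. Since $\mathbb E\xi=0$ and $\mathbb E\xi^2=\mathbb E|BX|^2$, we have $\mathbb E\dot\ell_b(Z)=0$ and $\mathbb E\ddot\ell_b(Z)=\|\mathbb E_b\xi\|_2^2$. By orthogonality, the excess risk is $\|m_\beta(Z)-m_b(Z)\|_2^2$. Substituting $h=b\delta/2+O(\delta^2)$ proves (9). ∎

### A.2 Bounds on low-SNR posterior means

**Lemma 2.** *Let $Z=f(X,S,N)\in L^q$ with $1\le q<\infty$. Then $\mathbb E[Z\mid S,Y_t^H]\to\mathbb E[Z\mid S,N]$ in $L^q$ as $t\to0$. Consequently, conditional covariances of variables in $L^{2q}$ converge in $L^q$.*

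*Proof.* By Bayes' formula, the conditional expectation equals

$$\frac{\int f(x,S,Y_t^H-tHx)\,\varphi(Y_t^H-tHx)\,P(dx\mid S)}{\int\varphi(Y_t^H-tHx)\,P(dx\mid S)}.$$

For bounded continuous $f$, it converges pointwise and boundedly. Such functions are dense in $L^q$, and conditional expectations are contractions. The statement on covariances follows from Hölder's inequality. ∎

A candidate restorer is applied to data that do not follow its own model. We handle this by a change of measure on the event

$$\Omega_b=\{b|X|(1+|Y_b|)\le1\}.$$

**Lemma 3.** *Suppose that $\mathbb E|X|^4<\infty$. For measurable $f$, $q\ge1$ and $0\le t\le b$,*

$$\|f(S,Y_b)\mathbf 1_{\Omega_b}\|_q\lesssim\|f(S,Y_t^H)\mathbf 1_{b|X|\le1}\|_q. \tag{12}$$

*Moreover, $\mathbb E[(1+|N|^2)\mathbf 1_{\Omega_b^c}]=o(b^4)$. In particular, $\|Z_b\mathbf 1_{\Omega_b^c}\|_2=o(b)$ for any family $Z_b$ bounded in $L^4$.*

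*Proof.* When $b|x|(1+|y|)\le1$, both $\varphi(y-bBx)$ and $\varphi(y-tHx)$ are within constant factors of $\varphi(y)$. Integrating conditionally on $(X,S)$ gives (12). Next, $T=|X|(1+|B|+|N|)$ satisfies $\mathbf 1_{\Omega_b^c}\le b^4T^4\mathbf 1_{bT>1}$, and $(1+|N|^2)T^4$ is integrable. The last assertion is Hölder's inequality. ∎

**Lemma 4.** *Suppose that $\mathbb E|X|^4<\infty$ and that $H$ is admissible. As $b\to0$, in $L^2$,*

$$m_{bH}(S,Y_b)=M+b\,\Sigma H^\top N+o(b), \tag{13}$$

$$\mathbb E_b[B(X-M)\cdot N]=b\,(N^\top VN-\operatorname{tr}V)+o(b). \tag{14}$$

*Proof.* For (13), set $f_t=m_{tH}-M(s)$ and $J(s,y)=\Sigma(s)H^\top y$. For (14), take $H=B$ and set

$$f_t=\big\langle B(x-M(s))\cdot(y-tBx)\big\rangle_{tB},\qquad J(s,y)=y^\top V(s)y-\operatorname{tr}V(s).$$

In both cases $f_0=0$. Also, $f_t$ is $C^1$ in $t$, because the derivatives of $\varphi$ are bounded. At $(S,Y_t^H)$, the derivative $\partial_tf_t$ equals, respectively,

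$$\operatorname{Cov}(X,HX\cdot N\mid S,Y_t^H)\quad\text{and}\quad \operatorname{Cov}_t(B(X-M)\cdot N,\xi)-\mathbb E_t[B(X-M)\cdot BX].$$

By Lemma 2, it tends to $J(S,N)$ in $L^2$.

On $\{b|X|\le1\}$ and for $t\le b$, both $J(S,Y_t^H)$ and $J(S,Y_b)$ differ from $J(S,N)$ by at most a constant times $|\Sigma|(1+|N|)\min(1,b|X|)$. This bound tends to zero in $L^2$. Writing $f_b=\int_0^b\partial_tf_t\,dt$ and applying (12) to $\partial_tf_t-J$, we obtain

$$\big\|\big(f_b(S,Y_b)-bJ(S,N)\big)\mathbf 1_{\Omega_b}\big\|_2=o(b).$$

Since $\|J(S,N)\mathbf 1_{\Omega_b^c}\|_2\to0$, it remains to show that $\|f_b(S,Y_b)\mathbf 1_{\Omega_b^c}\|_2=o(b)$. For (14), $f_b(S,Y_b)$ is bounded in $L^4$, and Lemma 3 applies.

For (13), we use Chebyshev's association inequality: reweighting a law by a decreasing function of a variable lowers the mean of that variable. Apply it to $|y-bHx|$ under $P(dx\mid S=s)$, and to $|z-Kx|$ under $P_X$, where $z=(s,y)$ and $K=\binom A{bH}$. This gives

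$$b|Hm_{bH}|\le2|y|+b\,\mathbb E[\,|HX|\mid S=s],\qquad |Am_{bH}|\le|s|+|z|+\mathbb E|KX|.$$

As $H$ is admissible, for $b\le1$ we get

$$|m_{bH}(S,Y_b)|\lesssim1+|S|+|X|+\mathbb E[\,|X|\mid S]+|N|/b.$$

The first four terms and $M$ belong to $L^4$, and $\|N\mathbf 1_{\Omega_b^c}\|_2=o(b^2)$. Lemma 3 concludes the proof. ∎

### A.3 Measurement-side sensitivity

**Finite errors.** We use the identity of Verdú (2010); see Weissman (2010) for finite-energy signals, which include vectors. Let $U,U'$ be square-integrable vectors independent of $N$, and let $e_u,e_u'$ be their posterior-mean functions in the channel of SNR $u$. Then

$$\operatorname{KL}\big(\operatorname{Law}(U+N)\,\|\,\operatorname{Law}(U'+N)\big)=\frac12\int_0^1\mathbb E\big|(e_u-e_u')(\sqrt u\,U+N)\big|^2du.$$

Apply it conditionally on $S$, with $U=bBX$ and $U'=bHX$, and substitute $t=b\sqrt u$:

$$F_\rho(H)=\int_0^b\big\|Bm_{tB}(S,Y_t)-Hm_{tH}(S,Y_t)\big\|_2^2\;t\,dt.$$

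By (13), the vector inside the norm is $(B-H)M+t(B\Sigma B^\top-H\Sigma H^\top)N+o(t)$ in $L^2$. This proves (2) and (5).

**Curvature.** Write $\mathbb E_b\xi=\mathbb E_b[\mu\cdot N]+g$, where $g=\mathbb E_b[B(X-M)\cdot N]$. By (14),

$$\|g\|_2^2=2b^2\,\mathbb E|V|^2+o(b^2).$$

We have $N-\mathbb E_bN=-bB(X-\hat X)$, and $\hat X\to M$ in $L^4$ by Lemma 2. By orthogonality,

$$\|\mathbb E_b[\mu\cdot N]\|_2^2=\mathbb E|\mu|^2-b^2\|\mu\cdot B(X-\hat X)\|_2^2=\mathbb E|\mu|^2-b^2\,\mathbb E[\mu^\top V\mu]+o(b^2).$$

For the cross term, decompose

$$\mathbb E_b[\mu\cdot N]=\mu\cdot(Y_b-b\mu)-b\,\mu\cdot B(\hat X-M).$$

The second summand is $o(b)$ in $L^2$, so its inner product with $g$ is $o(b^2)$. The first is a function of $(S,Y_b)$, so its inner product with $g$ is

$$\mathbb E\big[\big(\mu\cdot(N+bB(X-M))\big)\,\big(B(X-M)\cdot N\big)\big]=\mathbb E[\mu\cdot B(X-M)]=0.$$

Together with (9), this proves (6).

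### A.4 Effect of operator error on reconstruction

By orthogonality, $\mathcal R_\rho(H)-\mathcal R_\rho(B)=\|(m_{bH}-m_{bB})(S,Y_b)\|_2^2$, so (13) gives (3). By Lemma 2, $D_b\to\Sigma B^\top N$ in $L^2$. With (9), this gives the first part of (7).

### A.5 Sensitivity of the clean-side loss

**Writing the loss in terms of couplings.** Let $\omega=(X,S,N)$, and let $\Pi$ be the weakly compact set of couplings of $\omega$ with $X'\sim P_X$. For a square-integrable function $Z$ of $\omega$, the map $\pi\mapsto\mathbb E_\pi[X'\cdot Z]$ is continuous on $\Pi$. Indeed, each factor can be approximated by bounded continuous functions in $L^2$ of its fixed marginal. Denote the maximum by $\Gamma(Z)$ and the set of maximizers by $\Pi(Z)$. By the gluing lemma,

$$W_2^2(\operatorname{Law}(Z),P_X)=\|X\|_2^2+\|Z\|_2^2-2\Gamma(Z). \tag{15}$$

The next lemma is Danskin's envelope argument; compare Gigli (2011).

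**Lemma 5.** *Let $Z_t=Z+tD+o(t)$ in $L^2$ as $t\downarrow0$, and let $\gamma=\max_{\pi\in\Pi(Z)}\mathbb E_\pi[X'\cdot D]$. Then $\Gamma(Z_t)=\Gamma(Z)+t\gamma+o(t)$, and $\mathbb E_{\pi_t}[X'\cdot D]\to\gamma$ for any $\pi_t\in\Pi(Z_t)$.*

*Proof.* Testing with a coupling that attains $\gamma$, and then with $\pi_t$, gives

$$\Gamma(Z)+t\gamma+o(t)\le\Gamma(Z_t)\le\Gamma(Z)+t\,\mathbb E_{\pi_t}[X'\cdot D]+o(t).$$

Since $\mathbb E_{\pi_t}[X'\cdot Z]\to\Gamma(Z)$, every limit point of $\pi_t$ lies in $\Pi(Z)$. Hence $\limsup\mathbb E_{\pi_t}[X'\cdot D]\le\gamma$, and both claims follow. ∎

**Low-SNR analysis.** Apply Lemma 5 to (13), for which $\gamma=\kappa(H)$. Since $\mathbb E[M\cdot\Sigma H^\top N]=0$, (15) gives (4).

For $b>0$, the Jacobian of $m_{bB}$ is the posterior covariance multiplied by $K_b^\top$, and is invertible. Thus $\hat X$ has a density. By Brenier's theorem (Villani, 2003, Theorem 2.12), the optimal plan from its law is unique and induced by a map, so $\Pi(\hat X)$ has a single element $\pi_b$. Lemma 1 and Lemma 5, applied in the directions $\pm D_b$, show that $G_\rho$ is differentiable at $\delta=0$, with

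$$G_\rho'(0)=-b\,\mathbb E_{\pi_b}[(X'-\hat X)\cdot D_b]. \tag{16}$$

As $b\to0$, we have $D_b\to\Sigma B^\top N$ and $\hat X\to M$ in $L^2$, so $\mathbb E[\hat X\cdot D_b]\to0$. The second claim of Lemma 5, applied to (13) with $H=B$, gives $\mathbb E_{\pi_b}[X'\cdot\Sigma B^\top N]\to\kappa(B)$. This completes the proof of Theorem 1. ∎

### A.6 Proof of Proposition 1

**Part (a).** We have $HM=\mathbb E[\mathbb E[HX\mid AX]\mid S]$, which gives one implication. Conversely, if $HM=0$, then for all $\theta$,

$$0=\mathbb E[HXe^{i\theta\cdot S}]=e^{-|\theta|^2/2}\,\mathbb E[HXe^{i\theta\cdot AX}].$$

Uniqueness of Fourier transforms gives $\mathbb E[HX\mid AX]=0$.

**A criterion for $\kappa(H)=0$.** The function $\kappa$ is a maximum of linear forms, and orthogonal transformations of $N$ preserve $\Pi(M)$. Hence $\kappa(OH)=\kappa(H)$, and $\kappa$ is a seminorm. We claim that

$$\kappa(H)=0\iff T:=H\Sigma X'\text{ is a function of }S\text{ under every }\pi\in\Pi(M). \tag{17}$$

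If the right side holds, then $\mathbb E_\pi[T\cdot N]=0$, since $N$ is independent of $S$.

Otherwise, take $\pi\in\Pi(M)$ and a coordinate $T_i$ that is not a function of $S$. Keeping the law of $(S,X')$, make $X'$ conditionally independent of $\omega$ given $S$. Reweight this coupling by the density

$$1+\tfrac12\chi\operatorname{sign}(N_i),\qquad \chi=\tanh T_i-\mathbb E[\tanh T_i\mid S].$$

The laws of $\omega$ and of $(S,X')$ are unchanged, so the new coupling is in $\Pi(M)$. Under it, the mean of $T\cdot N$ is $\frac12\mathbb E|N_i|\;\mathbb E\operatorname{Cov}(T_i,\tanh T_i\mid S)>0$. This proves (17).

**Tangential directions.** Fix $\pi\in\Pi(M)$. By the Knott–Smith criterion (Villani, 2003, Theorem 2.12), there is a proper lower semicontinuous convex function $\phi$ such that $X'$ almost surely maximizes $x\mapsto x\cdot M-\phi(x)$. The maps $M(s)$ and $\Sigma(s)$ are smooth, and the Jacobian of $M$ is $\Sigma A^\top$. For large $n$, the function

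$$\psi_n(s)=\sup_{|x|\le n}\{x\cdot M(s)-\phi(x)\}$$

is finite and locally semiconvex, hence differentiable almost everywhere. Since $S$ has a density,

$$A\Sigma X'=\nabla\psi_n(S)\quad\text{almost surely on }\{|X'|\le n\}. \tag{18}$$

Thus $A\Sigma X'=\lim_n\nabla\psi_n(S)$ is a function of $S$. By (17), $\kappa(H)=0$ when the rows of $H$ lie in the row space of $A$.

If $H$ is admissible, then $\binom AH\Sigma$ is invertible. So (17) says that $\kappa(H)=0$ exactly when $X'$ is a function of $S$ under every $\pi\in\Pi(M)$. The map $s\mapsto AM(s)$ has positive definite Jacobian $A\Sigma A^\top$ and is therefore injective. Functions of $S$ are thus functions of $M$, which proves (c).

**Normal directions.** Suppose that $\kappa(H)=0$ and that some row $h$ of $H$ lies outside the row space of $A$. Fix $\pi\in\Pi(M)$. By (17), $h\Sigma X'=\theta(S)$ for a Borel function $\theta$. Choose an admissible $H'$ with first row $h$. By (18), on $\{|X'|\le n\}$ the point $X'$ lies in the image of the Lebesgue-null set $\{(s,v):v_1=\theta(s)\}\subset\mathbb R^d$ under

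$$\Phi_n(s,v)=\Sigma(s)^{-1}\binom A{H'}^{-1}\binom{\nabla\psi_n(s)}{v}.$$

By Alexandrov's theorem, $\nabla\psi_n$ is approximately differentiable almost everywhere. It is therefore Lipschitz on each of countably many sets $E_j$ covering almost all $s$ (Federer, 1969, Theorem 3.1.8). On $E_j\times\mathbb R^k$, the map $\Phi_n$ is locally Lipschitz and sends null sets to null sets. Since $S\in\bigcup_jE_j$ almost surely, taking the union over $j$ and $n$ shows that $P_X$ is carried by a null set. It has no density, which proves (b). ∎

### A.7 Proof of Theorem 2

All laws considered here have moments of every order $p<4$, so Lemma 1 applies. Since $M=0$, we have $\kappa_X=\Gamma(N)$.

**The clean-side loss.** As in Ryckeboer et al. (2026), the scalar posterior mean is increasing in $y$. The coupling in which $X'$ is a nondecreasing function of $Y_b$ is thus optimal for every $\delta$. Lemma 1 gives (16) and

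$$G_\rho''(0)=-\tfrac12G_\rho'(0)+\tfrac{b^2}2\Big(\|D_b\|_2^2-\mathbb E\big[(X'-\hat X)D_b^{(2)}\big]\Big). \tag{19}$$

Moreover, $|\mathbb E[X'Y_b]-\kappa_X|=|\Gamma(Y_b)-\Gamma(N)|\le b$. By Lemma 2, $D_b-Y_b\to0$ in $L^{3/2}$ and $\hat X\to0$ in $L^3$. Hence $G_\rho'(0)\sim-\kappa_Xb$.

Next, $b(X-\hat X)=\mathbb E_bN-N$ tends to zero in every $L^q$, $q<\infty$. Since $X\in L^p$ for some $p>3$, Hölder's inequality gives $bD_b\to0$ in $L^3$ and $bD_b^{(2)}\to0$ in $L^{3/2}$. The last term of (19) is therefore $o(b)$, and $G_\rho''(0)\sim\kappa_Xb/2$.

If $\mathbb EX^4<\infty$, then $\|D_t\|_2$ and $\|D_t^{(2)}\|_{4/3}$ are bounded uniformly in $t$, so that term is $O(b^2)$. We also have

$$D_b-Y_b=\int_0^b\partial_t^2m_t(Y_b)\,dt.$$

By (12), its $L^{4/3}$ norm on $\Omega_b$ is $O(b)$. On $\Omega_b^c$, this norm is at most $\|D_b-Y_b\|_2\,\mathbb P(\Omega_b^c)^{1/4}=o(b)$. Finally, $\|\hat X\|_2=O(b)$ by (13). Equations (16) and (19) now give the $O(\rho)$ remainders.

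**Moderate values of the signal.** Assume (8), and put $U=bX$. By (9), the first two relations in (1) amount to

$$\|\mathbb E_b[UN]\|_2\sim\sqrt2\,b^2,\qquad \|\operatorname{Cov}_b(U,UN)\|_2\sim b^2. \tag{20}$$

Let $L=\log(1/b)$ and $I=\mathbf 1\{U^2>L/6\}$. Integrating (8) gives

$$\tau:=\mathbb E[U^2I]=o(b^4L^{-1/2}). \tag{21}$$

The density of $Y_b$ is $q_b\varphi$, where $q_b(y)=\mathbb Ee^{Uy-U^2/2}$. By Jensen's inequality $q_b\ge e^{-b^2/2}$, and $q_b\to1$ pointwise. Put $e_u(y)=(y-u)e^{uy-u^2/2}$. For $j=1,2$,

$$g_j:=\mathbb E_b[U^jN(1-I)]=\frac{h_j}{q_b}(Y_b),\qquad h_j(y)=\mathbb E[U^je_U(y)(1-I)].$$

A Gaussian integration gives $\|\partial_u^ie_u\|_{L^6(\varphi)}\lesssim(1+|u|)^3e^{5u^2/2}\lesssim e^{3u^2}$ for $i\le2$. When $u^2\le L/6$, this is at most $b^{-1/2}$. Also, $e_0=y$, $\partial_ue_u|_{u=0}=y^2-1$, $\mathbb E|U|^3=O(b^3)$ and $\mathbb E[U(1-I)]=-\mathbb E[UI]=O(b^3)$. Taylor's formula therefore yields, in $L^6(\varphi)$,

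$$h_1=b^2(y^2-1)+o(b^2),\qquad h_2=b^2y+o(b^2).$$

Since $1/q_b$ is bounded and tends to one,

$$\|g_1\|_2\sim\sqrt2\,b^2,\qquad \|g_2\|_2\sim b^2,\qquad \|g_1\|_6=O(b^2).$$

As $\|\mathbb E_b[UN]-g_1\|_2^2\le\tau$, the first part of (20) follows. For the second, write

$$\operatorname{Cov}_b(U,UN)=g_2-g_1\mathbb E_bU+\operatorname{Cov}_b(U,UNI).$$

The middle term has $L^2$ norm at most $\|g_1\|_6\|U\|_3=O(b^3)$. It remains to bound the last term.

**Large values of the signal.** Let $\nu(y)=\mathbb E[N\mid Y_b=y]$, so that $\operatorname{Var}(U\mid Y_b=y)=1-\nu'(y)$. Both functions grow at most polynomially, by (10). The conditional Cauchy–Schwarz inequality and Gaussian integration by parts in $N$ give

$$\|\operatorname{Cov}_b(U,UNI)\|_2^2\le\mathbb E\big[U^2IN^2(1-\nu'(Y_b))\big]=\tau-\mathbb E\big[U^2I(N^3-2N)\nu(Y_b)\big].$$

The event $\{|\nu(Y_b)|\le9\sqrt L\}$ contributes $O(\tau\sqrt L)$ to the last expectation. By Jensen's inequality, $\mathbb Ee^{\nu(Y_b)^2/4}\le\sqrt2$, so the complementary event has probability $O(b^{81/4})$. By Hölder's inequality with exponents $3/2,6,6$, it contributes $O(b^5)$. By (21), the total is $o(b^4)$, which proves (20).

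**Sharpness.** Let $x_j=2^{2^j}$ and $p_j=x_j^{-4}\sqrt{\log x_j}$. For $j\ge j_0$, with $j_0$ large, give mass $p_j/2$ to each of $\pm x_j$. Divide the remaining mass equally between $\pm x_*$, where $x_*\in(0,1)$ is chosen to make the variance one. Then $\mathbb P(|X|>t)=O(t^{-4}\sqrt{\log t})$.

Define $u=u_j>0$ by $\varphi(u+1)=p_j$, so that $u\sim\sqrt{8\log x_j}$, and take $b=u/x_j$. Consider $y\in[u+1,\,u+1+1/u]$. The atoms fall into three groups.

- Those with $|X|<x_j$ have $|U|\le u\,x_j^{-1/2}$. They contribute $\varphi(y)(1+o(1))\asymp p_j$ to the density of $Y_b$.
- The atom $x_j$ has $U=u$, and contributes $\frac12p_j\varphi(y-u)\asymp p_j$.
- The others have $U=-u$ or $|U|\ge ux_j$. They contribute $o(p_j)$, even when weighted by $(1+|U|)^3$.

Uniformly on this interval, the posterior weight $w$ of $x_j$ thus stays away from $0$ and $1$, and

$$\operatorname{Cov}(U,UN\mid Y_b=y)=w(1-w)u^2(y-u)+o(u)\gtrsim u^2.$$

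So $D_b\gtrsim u^2/b^2=x_j^2$ on an event of probability $\gtrsim p_j/u$. This event contributes at least a constant times $x_j^4p_j/u\asymp1$ to $\|D_b\|_2^2$.

For each fixed $y$, dominated convergence gives $\operatorname{Cov}(X,XN\mid Y_b=y)\to y$ and $q_b(y)\to1$. By Fatou's lemma, the disjoint event $\{|Y_b|\le u\}$ contributes at least $1-o(1)$. Hence $\liminf_j\|D_b\|_2^2>1$, and (9) gives $\limsup_{\rho\to0}\mathcal R_\rho''(0)/\rho>1/2$. ∎
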